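# Dirichlet Boundary Control in $L^2$ Is Ill Posed for a Class of Non-Newtonian Fluids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tangential Dirichlet control of unsteady incompressible fluids of power-law type is studied in smooth bounded domains of $\mathbb R^n$, $n=2,3$, for exponents $\frac{2(n+1)}{n+2}<p\le 3$, $p\ne2$. Any smooth tangential wall velocity can be multiplied by a scalar time signal, with values in $[0,1]$ and with support of arbitrarily small measure, so that every resulting flow is arbitrarily close in $L^2$ to a flow generated by the original wall velocity. Consequently, for suitable targets, the tracking problem with an $L^2$ control cost has no solution in any formulation which admits the usual states for smooth controls and no further states for the zero control. If states are unique, as for the Smagorinsky model, the optimal value is independent of the cost parameter. Pointwise control constraints which admit the zero control are included.

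**Key words.** Dirichlet boundary control, power-law fluids, very weak solution, oscillating boundary layer, nonexistence of optimal controls

**AMS subject classifications.** 49J20, 49J45, 76A05, 76D55, 35K92

## 1. Introduction

This paper is concerned with the flow control problem
$$
\left\{\begin{array}{ll}
\min & J(y,u)=G(y)+\frac\beta2|u|^2_{L^2(\Sigma)}\\
\text{subject to} & \partial_ty+y\cdot\nabla y-\operatorname{div}S(Dy)+\nabla\pi=f,\quad \operatorname{div}y=0\quad\text{in }Q,\\
& y=u\ \text{ on }\Sigma,\qquad y(0)=y_0\ \text{ in }\Omega,
\end{array}\right.\tag{1.1}
$$
where $Q=(0,T)\times\Omega$, $\Sigma=(0,T)\times\partial\Omega$, and $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded $C^\infty$ domain. The control $u$ is tangential to the wall and may be constrained, and $Dy$ is the symmetric gradient. The stress $S$ is a continuous, strictly monotone map on symmetric matrices such that
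$$
|S(M)-S_p(M)|\le C(1+|M|)^{(p-2)_+},\qquad S_p(M)=\kappa|M|^{p-2}M,\quad\kappa>0,\tag{1.2}
$$
where
$$
\frac{2(n+1)}{n+2}<p\le3,\qquad p\ne2.\tag{1.3}
$$
Examples are the power law $S_p$, the Carreau law $\kappa(\mu^2+|M|^2)^{(p-2)/2}M$, and the Smagorinsky law $\mu M+\kappa|M|M$, $\mu>0$.

For linear convection-diffusion equations, Kunisch and Vexler [11] developed Dirichlet control in $L^2(\Sigma)$ on the basis of very weak solutions. This choice avoids fractional norms and yields multipliers which are functions, and their stated motivation was the control of fluids. For Newtonian fluids, very weak solutions are available under various conditions on the data; see, e.g., [18, 3]. Dirichlet control in stronger norms is treated in [9]. For fluids with shear-dependent viscosity there is a theory of distributed control; see, e.g., [19]. The transposition which defines very weak solutions cannot be applied to a nonlinear stress. We ask whether some other solution concept can take its place in (1.1).

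Under (1.2)–(1.3) the answer is negative. Given smooth tangential controls $u$ and $w$, we construct signals $0\le g_k(t)\le1$, whose supports have measure tending to zero, such that the states for
$$
u_k=(1-g_k)u+g_kw
$$
accumulate only at states for $w$ (Theorem 5.1). Thus a wall which is at rest nearly all the time, and never moves faster than $w$, drives the fluid almost as if it always moved with velocity $w$.

It follows that no solution concept extending the usual one can be both closed under strong $L^2$ limits and consistent with the no-slip problem. In every consistent concept, (1.1) has no solution for suitable targets. If states are unique, the infimum over smooth controls does not depend on $\beta$ (Theorem 5.2). A single actuator suffices for these conclusions.

Let us compare this with earlier work. The closest result known to us is Wolff's counterexample to Fatou's theorem for $p$-harmonic functions in a half-plane [21], with its extensions in [13, 15, 1, 2]. We take from Wolff the strategy of finding a periodic solution whose limit at infinity differs from its boundary mean, and of amplifying the difference over widely separated frequencies. Those papers treat scalar elliptic equations and oscillations in space, and they rely on the comparison principle. Related boundary layer limits are studied in [8]. Here the oscillation is in time only, and the state equation is a system with pressure and convection.

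It is well known in rheology that oscillations can alter the mean flow of a non-Newtonian fluid [4]. The vanishing of the mean flux in periodic nonlinear diffusion was exploited in [16], and the decay of the oscillating layer of a power-law fluid is described in [17].

The main step of our proof is an averaging theorem for curved walls. The dissipation in the boundary layer tends to infinity with the frequency, so the layer must be approximated accurately enough to leave a remainder of bounded energy. This is the source of the restriction $p\le3$. The lower bound in (1.3) comes from convection. We make no claim about (1.1) outside this range. Note also that (1.2) requires the power law to persist at arbitrarily high shear rates.

Section 2 collects facts on the state equation. In section 3 we study an oscillating plane wall and construct the signals. Section 4 contains the averaging theorem, and section 5 its consequences for (1.1). Two examples are given in section 6.

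## 2. On the state equation

We write $L^r(X)=L^r(0,T;X)$, $|\cdot|_r$ for the norm of $L^r(\Omega)$, and $(\cdot,\cdot)$ for the $L^2(\Omega)$ pairing. The closures of the solenoidal test fields in $L^2(\Omega)$ and $W^{1,p}_0(\Omega)$ are $H$ and $V_p$. The data $f\in L^2(Q)$ and $y_0\in H$ are fixed. By $\mathcal U$ we denote the space of $C^\infty$ tangential fields on $\overline\Sigma$. We fix a smooth $\chi:[0,\infty)\to[0,1]$ which equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$.

Let $d=\operatorname{dist}(\cdot,\partial\Omega)$, which is smooth on a collar $\{d\le d_0\}$, and put $\nu=\nabla d$ and $R=\nabla^2d$. Functions on $\Sigma$ are extended to the collar constantly along normals. For a field $X\perp\nu$ supported in the collar, set
$$
\mathcal CX=\operatorname{div}(X\otimes\nu-\nu\otimes X)=\partial_\nu X+(\Delta d-R)X-(\operatorname{div}X)\nu .\tag{2.1}
$$
This field is solenoidal, as in Kato's corrector [10], and $\operatorname{div}X$ involves only tangential derivatives. In particular $W=\mathcal C(d\,\chi(3d/d_0)u)$ is a smooth solenoidal extension of $u\in\mathcal U$.

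We call $y$ a *state* for $u\in\mathcal U$, and write $y\in Y(u)$, if $y\in L^\infty(H)$, $y-W\in L^p(V_p)$,
$$
\int_Q\big(-y\cdot\partial_t\varphi+(S(Dy)-y\otimes y):\nabla\varphi-f\cdot\varphi\big)=(y_0,\varphi(0))\tag{2.2}
$$
for all solenoidal $\varphi\in C_c^\infty([0,T)\times\Omega)$, and if, with $Z=W$ and $z=y-Z$,
$$
\tfrac12|z(t)|_2^2+\int_0^t(S(Dy),Dz)\le\tfrac12|y_0-Z(0)|_2^2+\int_0^t(f-\partial_tZ-y\cdot\nabla Z,z)\tag{2.3}
$$
for a.e. $t$. Inequality (2.3) then holds for every solenoidal Lipschitz field $Z$ on $\overline Q$ with $Z=u$ on $\Sigma$. Indeed, $y\otimes y\in L^r(Q)$ for some $r>1$, so $Z-W$ is an admissible test function by density. The resulting identity is the difference between the two versions of (2.3).

We shall use the $L^r$ theory of the Lamé system. For $1<r<\infty$ and symmetric $M\in L^r(\Omega)$ there is a unique $z\in W_0^{1,r}(\Omega)$ with
$$
\operatorname{div}Dz=\operatorname{div}M,\qquad\text{and}\qquad|\nabla z|_r\le C|M|_r.\tag{2.4}
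$$
This includes Korn's inequality. The next lemma is the compactness argument of the existence theory in [20, 7, 5].

**Lemma 2.1.** *Let $y_k$ satisfy (2.2) and be bounded in $L^\infty(H)$ and in $L^p(W^{1,p}(\Omega'))$ for each $\Omega'\Subset\Omega$. Suppose that $y_k=z_k+Z_k$, where $z_k$ is bounded in $L^q(W^{1,q}(\Omega))$ for some $q>\frac{2n}{n+2}$, and $Z_k$ is bounded in $L^\infty(Q)$ and converges in $C([0,T];L^2(\Omega))$. Then a subsequence converges to a solution $y$ of (2.2), strongly in $L^2(Q)$ and weakly in $H$ for each $t$, and $Dy_k\to Dy$ a.e.*

*Proof.* For each solenoidal test field $\varphi$ the functions $(y_k(t),\varphi)$ are equicontinuous. Hence, along a subsequence, $y_k(t)\rightharpoonup y(t)$ in $H$ for all $t$. Ehrling's inequality gives convergence of $z_k$ in $L^1(Q)$. Since $z_k$ is bounded in $L^{q(n+2)/n}(Q)$, we obtain $y_k\to y$ in $L^{2r}(Q)$ for some $1<r<\min(p,p')$. We may also assume that $S(Dy_k)\rightharpoonup\bar S$ in $L^{p'}((0,T)\times\Omega')$ for each $\Omega'\Subset\Omega$.

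We now use the following result of [5, section 2], adding a dummy variable if $n=2$. On a cylinder, let $w_k$ be solenoidal and bounded in $L^\infty(L^r)$, with $w_k\to0$ in $L^r$ and weakly in $L^p(W^{1,p})$. Suppose that $\partial_tw_k=\operatorname{div}(M_k+M_k')$ against solenoidal test fields, where $M_k\rightharpoonup0$ in $L^{p'}$ and $M_k'\to0$ in $L^r$. Then there are sets $O_{k,j}$ such that
$$
\lim_{j\to\infty}\limsup_{k\to\infty}\Big(|O_{k,j}|+\Big|\int_{O_{k,j}^c}\eta\,(M_k+M):\nabla w_k\Big|\Big)=0
$$
for each $M\in L^{p'}$. Here $\eta\ge0$ is a cutoff function equal to one on a smaller concentric cylinder.

Take $w_k=y_k-y$, $M_k=S(Dy_k)-\bar S$, and $M=\bar S-S(Dy)$. It follows that $(S(Dy_k)-S(Dy)):D(y_k-y)\to0$ locally in measure. By strict monotonicity $Dy_k\to Dy$ a.e. along a subsequence. Thus $\bar S=S(Dy)$, and (2.2) passes to the limit. ∎

**Proposition 2.2.** *Let $u,s\in\mathcal U$.*

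(a) *$Y(u)$ is nonempty. If $c_k\to c$ in $\mathbb R$ and $y_k\in Y(u+c_ks)$, then a subsequence converges in $L^2(Q)$ to an element of $Y(u+cs)$. In particular, $Y(u)$ is compact.*

(b) *$Y(u)$ is a singleton if $p\ge\frac{n+2}2$ and $(S(M)-S(M')):(M-M')\ge c_0|M-M'|^2$ for some $c_0>0$.*

*Proof.* By (2.3) and the inequalities of Korn and Gronwall, $y_k$ is bounded in $L^\infty(H)\cap L^p(W^{1,p}(\Omega))$. Lemma 2.1 applies, and (2.3) is preserved by Fatou's lemma. Existence is obtained as for homogeneous data [20, 7]. One replaces the transporting velocity by its projection onto finitely many Stokes eigenfunctions and solves for $y-W$ by the monotonicity method [14]. The approximations satisfy the corresponding energy equality, and the proof of Lemma 2.1 applies to them.

Part (b) is the classical argument of [14]. The difference $z$ of two states is an admissible test function, and
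$$
\int_\Omega|\nabla y||z|^2\le C|\nabla y|_p|z|_2^{2-n/p}|\nabla z|_2^{n/p}.
$$
Gronwall's lemma applies because $2p/(2p-n)\le p$. ∎

## 3. The oscillating plane wall

In this section $p\in(1,\infty)\setminus\{2\}$ is arbitrary. Let $A(r)=|r|^{p-2}r$, $B=A^{-1}$, $m=1-\frac2p$, and $\mathbb T=\mathbb R/\mathbb Z$. The mean over $\mathbb T$ is denoted by $\langle\cdot\rangle$. Periodic shear flow above a plane wall is governed by
$$
v_\theta=\sigma_\xi,\qquad\sigma=A(v_\xi),\qquad(\xi,\theta)\in(0,\infty)\times\mathbb T.\tag{3.1}
$$
A *cell solution* is a bounded continuous weak solution on $[0,\infty)\times\mathbb T$ such that $v_\theta$ is square integrable on bounded sets, and $v_\xi$ is bounded and tends to zero uniformly as $\xi\to\infty$. Two cell solutions satisfy
$$
v-\tilde v\le c:=\max_{\mathbb T}\big(v(0,\cdot)-\tilde v(0,\cdot)\big).\tag{3.2}
$$
To see this, test the difference of the equations with $(v-\tilde v-c)_+$ on $(0,X)\times\mathbb T$ and let $X\to\infty$.

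**Lemma 3.1.** *For each Lipschitz function $g$ on $\mathbb T$ there is a unique cell solution with $v(0,\cdot)=g$. It is Lipschitz, $v_\xi$ is continuous, $\sigma$ is Lipschitz in $\xi$, and there is a number $E(g)$ such that*
$$
|v_\xi|\le\frac{\operatorname{osc}g}{\xi},\qquad|v-E(g)|\le4\Big(\frac{\operatorname{osc}g}\xi\Big)^{p/2}.\tag{3.3}
$$
*The potential $V=-\int_\xi^\infty(v-E(g))$ satisfies $V_\xi=v-E(g)$ and $V_\theta=\sigma$. If $p>2$, it vanishes for large $\xi$. If $p<2$, then*
$$
|\partial_\xi^jV|\le C(1+\xi)^{2-j-\frac2{2-p}},\qquad j=0,1,2.\tag{3.4}
$$
*In both cases $|\partial^j_\xi V|\le C(1+\xi)^{-j}$ for $j\le2$.*

*Proof.* Approximate $A$ locally uniformly by smooth odd functions $A_j$, each with derivative between two positive constants. Approximate $g$ by mollifications $g_j$. On $(0,j)\times\mathbb T$, with $v(0,\cdot)=g_j$ and $v_\xi(j,\cdot)=0$, the regularized equation has a smooth solution [14, 12].

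The maximum principle gives $\min g\le v\le\max g$ and $|v_\theta|\le|g'|_\infty$. The function $\omega=v-\xi v_\xi$ solves
$$
\omega_\theta=\xi^2\big(\xi^{-2}A_j'(v_\xi)\,\omega_\xi\big)_\xi
$$
and coincides with $v$ at both ends. Hence $\min g\le\omega\le\max g$, so that $\xi|v_\xi|\le\operatorname{osc}g$. The fluxes are therefore uniformly bounded and uniformly Lipschitz in $\xi$. Thus the solutions are uniformly Lipschitz, and their $\xi$-derivatives are equicontinuous in $\xi$. Along a subsequence both converge locally uniformly, and the limit is a cell solution. Uniqueness follows from (3.2).

By (3.2) the ranges of $v(x,\cdot)$ shrink as $x$ increases. Let $M(x)$ be their length. Applying the gradient bound to $v(x+\cdot,\cdot)$, we have $|v_\xi|\le K:=M(x)/r$ for $\xi\ge x+r$. The average of $v$ over $(x+r,x+r+h)$ differs from $v(x+r,\theta)$ by at most $Kh$, and its $\theta$-derivative is bounded by $2K^{p-1}/h$. Optimizing in $h$ yields
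$$
M(x+r)\le4\big(M(x)/r\big)^{p/2}.
$$
With $x=0$ this gives the existence of $E(g)=\lim_{\xi\to\infty}v$ and (3.3).

If $p>2$, the step $r=8^{2/p}M(x)^m$ at least halves $M$. These steps are summable, so $M$ vanishes at a finite distance. If $p<2$, the function $\tilde M(x)=x^{p/(2-p)}M(x)$ satisfies $\tilde M(2x)\le C\tilde M(x)^{p/2}$ and is thus bounded on $[1,\infty)$. Together with $|v_\xi(2x,\cdot)|\le M(x)/x$ this proves (3.4). ∎

If $v$ is a cell solution, so are $\alpha v(|\alpha|^{-m}\xi,\theta)+c$ for $\alpha\ne0$ and $c\in\mathbb R$. From this and (3.2),
$$
E(\alpha g+c)=\alpha E(g)+c,\qquad E(g)-E(\tilde g)\le\max(g-\tilde g).\tag{3.5}
$$
Hence $E$ extends continuously to $C(\mathbb T)$, and by (3.2) every cell solution tends to $E(v(0,\cdot))$ at infinity. For the heat equation this limit is the mean of the boundary data. For $p\neq2$ it is not.

**Lemma 3.2.** *There is $h\in C^\infty(\mathbb T)$ with $E(h)=0$, $|h|\le\frac12$, and $\langle h+2h^2\rangle<0$.*

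*Proof.* Mollify the function which equals $2$ on one third of $\mathbb T$ and $-1$ elsewhere. Since $B(2)\ne2$, we obtain a smooth $q$ with $\langle q\rangle=0$ and $\langle B(q)\rangle\ne0$.

Consider the regularized problems of the preceding proof with the condition $A_j(v_\xi)=q$ at $\xi=0$. They have periodic solutions because $\langle q\rangle=0$. We normalize them by $v(0,0)=0$. The flux $\sigma$ solves $\sigma_\theta=A_j'(v_\xi)\sigma_{\xi\xi}$, so $|\sigma|\le\max|q|$ and $v_\xi$ is bounded independently of $j$. The averaging argument used above gives a local Hölder bound in $\theta$. Since $v$ solves the Dirichlet problem for its own trace, $|v|+\xi|v_\xi|\le C$.

Testing $v_{\xi\theta}=\sigma_{\xi\xi}$ with $\sigma-\chi(\xi)q$ gives $\iint\sigma_\xi^2\le C$. Hence $\sigma$ and $v_\xi$ are equicontinuous functions of $\xi$ with values in $L^2(\mathbb T)$. A subsequence therefore converges to a cell solution with $v_\xi\in C([0,\infty);L^2(\mathbb T))$ and $v_\xi(0,\cdot)=B(q)$.

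For this solution $\langle v(\xi,\cdot)\rangle$ is not constant, whereas $E(v(\xi,\cdot))$ is. So $E(g)\ne\langle g\rangle$ for some continuous $g$, and by density for some smooth $g$. Take $h=\alpha(g-E(g))$, with $\alpha$ small and of the appropriate sign. ∎

The next lemma allows us to superpose oscillations.

**Lemma 3.3.** *Let $g,\alpha,h\in C^\infty(\mathbb T)$ with $\alpha>0$ and $E(h)=0$. Then, for integers $N$,*
$$
\liminf_{N\to\infty}E\big(g+\alpha\,h(N\,\cdot)\big)\ge E(g).
$$

*Proof.* Let $v$ and $v^0$ be the cell solutions for $g_N=g+\alpha h(N\cdot)$ and for $g$. Adding linear functions of $\xi$ to their potentials, we obtain $U$ and $U^0$ with $U_\xi=v$ and $U^0_\xi=v^0$. Both are classical solutions of $U_\theta=A(U_{\xi\xi})$. With $V^h$ the potential for $h$, put
$$
U^1=\alpha L\,V^h(\xi/L,N\theta),\qquad L=\alpha(\theta)^mN^{-1/p},\qquad\Psi=U^0+U^1.
$$
Then $\Psi_\xi(0,\cdot)=g_N$, and Lemma 3.1 gives
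$$
U^1_\theta=A(U^1_{\xi\xi})+O(N^{-1/p}),\qquad|U^1_{\xi\xi}|\le k_N(\xi):=CN^{1/p}(1+N^{1/p}\xi)^{-2}.
$$
The continuous function $r_N(\xi)=\max_\theta|\Psi_{\xi\xi}-B(\Psi_\theta)|$ therefore tends to zero for each $\xi>0$. By homogeneity of $A$ we also have $r_N\le\delta k_N+C_\delta$ for every $\delta>0$. Since $k_N$ is bounded in $L^1(0,\infty)$, it follows that $\int_0^Xr_N\to0$ for each $X$.

Choose $c(\xi)$ with $c'(0)=\delta$ and $c''=r_N+\delta/X$. Consider a minimum point of $\Psi-U-c$ on $[0,X]\times\mathbb T$. It does not lie on $\xi=0$, where the $\xi$-derivative equals $-\delta$. At an interior minimum we would have $B(\Psi_\theta)=U_{\xi\xi}$, and hence $(\Psi-U-c)_{\xi\xi}<0$, which is impossible. So the minimum lies on $\xi=X$, and at that point
$$
v\ge v^0+U^1_\xi-c'(X)=v^0-2\delta-o(1).
$$
By (3.3), $E(g_N)\ge E(g)-CX^{-p/2}-2\delta-o(1)$. Let $N\to\infty$, and then $X\to\infty$ and $\delta\to0$. ∎

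**Theorem 3.4.** *Let $1<p<\infty$, $p\ne2$, and $0<\delta<1$. There is a smooth $g:\mathbb T\to[0,1]$ with $|\operatorname{supp}g|<\delta$ and $E(g)>1-\delta$.*

*Proof.* With $h$ from Lemma 3.2 and $h_j=h(N_j\cdot)$, define
$$
g_0=1-\delta/4,\qquad g_{j+1}=g_j+g_j(1-g_j)h_j .
$$
These functions are smooth and take values in $(0,1)$. The ratios $O_j=g_j/(1-g_j)$ satisfy
$$
O_{j+1}=O_j\Big(1+\frac{h_j}{1-g_jh_j}\Big)\le O_j(1+h_j+2h_j^2).
$$
Fix $\vartheta$ with $1+\langle h+2h^2\rangle<\vartheta<1$. For $N_j$ large, the Riemann–Lebesgue lemma gives $\langle O_{j+1}\rangle\le\vartheta\langle O_j\rangle$, and Lemma 3.3 gives $E(g_{j+1})>E(g_j)-2^{-j-3}\delta$. Hence $E(g_j)>1-\delta/2$ for all $j$, while $\langle g_j\rangle\le\langle O_j\rangle\to0$.

Take $j$ with $\langle g_j\rangle<\delta^2/4$ and set $g=\psi(g_j)$. Here $\psi$ is smooth, vanishes on $[0,\delta/4]$, and satisfies $(r-\delta/2)_+\le\psi(r)\le r$. The claim follows from (3.5) and Chebyshev's inequality. ∎

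## 4. Averaging of oscillating controls

We return to assumptions (1.2)–(1.3). The number $E(g)$ determines the effective wall velocity for the full system.

**Theorem 4.1.** *Let $u,s\in\mathcal U$, $g\in C^\infty(\mathbb T)$, and $\tau_k\downarrow0$. Every sequence $y_k\in Y(u+g(t/\tau_k)s)$ has a subsequence which converges in $L^2(Q)$ to an element of $Y(u+E(g)s)$.*

Throughout this section $v$, $\sigma$, and $V$ are associated with $g$ by Lemma 3.1. Constants are independent of the period $\tau$, and $o(1)$ denotes numbers which tend to zero with $\tau$.

### 4.1. The boundary layer

The thickness of the layer depends on the local amplitude $|s|$, which may vanish. With $\kappa_0=2^{-p/2}\kappa$ we therefore set
$$
\varepsilon=\tau^{1/3},\quad\ell=\tau^{1/p},\quad\rho=(|s|^2+\varepsilon^2)^{1/2},\quad L=\kappa_0^{1/p}\ell\rho^m,\quad\xi=d/L,\quad\theta=t/\tau.
$$
Thus $L^p=\kappa_0\tau\rho^{p-2}$. For derivatives of order $j$ on $\Sigma$,
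$$
|\partial^js|+|\partial^j\rho|\le C\rho^{1-j},\qquad|\partial^jL|\le CL\rho^{-j}.\tag{4.1}
$$
Let $\alpha=|m|/2$, so that $0<\alpha<1/p$. From $\varepsilon\le\rho\le C$ and $p\le3$ we obtain
$$
L\rho^{-\alpha}\le C\varepsilon,\quad L\rho^{-1-\alpha}\le C\varepsilon^{\frac1p-\alpha},\quad\rho L\le C\ell,\quad\frac\rho L\le\frac C\ell,\quad\frac{L^3}{\rho\tau}=C\Big(\frac\tau{\rho^2}\Big)^{\frac3p-1}\le C.\tag{4.2}
$$
In particular $L\le C\varepsilon$. Fix $C_0$ such that $2L\le C_0\varepsilon$ and, if $p>2$, $V(\xi,\theta)=0$ for $d\ge C_0\varepsilon$. Put
$$
\Omega_\varepsilon=\{d<2C_0\varepsilon\},\qquad\zeta(d)=\chi\Big(\frac d{C_0\varepsilon}\Big),\qquad e=\Big(1+\frac\varepsilon L(1+\xi)^{-2}\Big)\mathbf 1_{\Omega_\varepsilon}.
$$
Define the tangential fields $F_0$ and $\lambda$, and the tensor $\Lambda$, by
$$
F_0=\zeta sL\,\sigma(\xi,\theta)/\tau=\kappa_0|\lambda|^{p-2}\lambda,\qquad\Lambda=\tfrac12(\lambda\otimes\nu+\nu\otimes\lambda).
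$$
Then $S_p(\Lambda)=F_0\otimes\nu+\nu\otimes F_0$. Errors will be measured by
$$
\Phi(r)=(|\lambda|+r)^{p-2}r^2 .
$$

**Lemma 4.2.** *For small $\tau$ there is a solenoidal Lipschitz field $P$ on $\overline Q$ with the following properties, uniformly for a.e. $t$.*

(a) *$P=(g(t/\tau)-E(g))s$ on $\Sigma$, and $|P|\le C(\mathbf 1_{\Omega_\varepsilon}+\varepsilon)$.*

(b) *$|\lambda|\le C\frac\rho L(1+\xi)^{-2}\mathbf 1_{\Omega_\varepsilon}$ and $|\nabla P-\lambda\otimes\nu|\le Ce+o(1)$.*

(c) *For all $z\in V_p$,*
$$
|(\partial_tP,z)+(S_p(\Lambda),Dz)|\le C\int_{\Omega_\varepsilon}\big(|\nabla z|+(|\lambda|+e)^{p-2}e\,|Dz|\big).
$$

(d) *$\int_{\Omega_\varepsilon}\Phi(e)$ is bounded, and it is $o(1)$ if $p<3$.*

*Proof. Step 1: construction.* If $p>2$, let $V_1=\int_\xi^\infty V$ and $s_1=-2R|_{\partial\Omega}\,s$. If $p<2$, let $V_1=0$ and $s_1=0$. Put
$$
X_0=\zeta sL\,V(\xi,\theta),\qquad X_1=s_1L^2V_1(\xi,\theta).
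$$
The first potential generates the layer, and the second compensates for curvature.

To remove the normal velocity at the wall, let $\phi_0(t)$ and $\phi_1(t)$ be harmonic in $\Omega$ with
$$
\partial_\nu\phi_0=\operatorname{div}(sL),\qquad\partial_\nu\phi_1=\operatorname{div}(s_1L^2)\qquad\text{on }\partial\Omega.
$$
These data are surface divergences and so have mean zero. Set $\phi=V(0,\theta)\phi_0+V_1(0,\theta)\phi_1$. By (2.1), on $\Sigma$,
$$
\mathcal C(X_0+X_1)+\nabla\phi=(g(\theta)-E(g))s+b_0V(0,\theta)+b_1V_1(0,\theta),
$$
with the tangential fields
$$
b_0=(\Delta d-R)sL-s_1L+\nabla_{\rm tan}\phi_0,\qquad b_1=(\Delta d-R)s_1L^2+\nabla_{\rm tan}\phi_1 .
$$
We remove the remaining slip by
$$
X_2=-d\,\chi(\xi)\big(b_0V(\xi,\theta)+b_1V_1(\xi,\theta)\big),
$$
and define $P=\mathcal C(X_0+X_1+X_2)+\nabla\phi$. This field is solenoidal and has the boundary values in (a). It is Lipschitz by Lemma 3.1.

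By (4.1), $|sL|_{C^{j+1,\alpha}(\partial\Omega)}\le C\sup L\rho^{-j-\alpha}$. For the Hölder seminorm, one distinguishes pairs of points at distance smaller or larger than $c\rho$. A time derivative counts as one further derivative, and the bounds for $s_1L^2$ contain an additional factor $\varepsilon$. The Schauder estimates and (4.2) give, for $i=0,1$,
$$
|\nabla\phi_i|\le C\varepsilon^{1+i},\qquad|\nabla^2\phi_i|+|\partial_t\nabla\phi_i|\le o(1)\qquad\text{in }\overline\Omega.
$$
Next apply the local Schauder estimates in boundary balls of radius $c\rho$, on which $\rho$ varies by at most a fixed factor. We obtain on $\Sigma$
$$
|\nabla_{\rm tan}^jb_i|\le C\varepsilon^{1+i}\rho^{-j}\quad(j\le2),\qquad|\partial_tb_i|\le C.\tag{4.3}
$$

*Step 2: proof of* (a) *and* (b). A tangential derivative of a function of $\xi$ is $O(\rho^{-1})$ times $\xi\partial_\xi$ of that function. By Lemma 3.1 and (4.1)–(4.3), all spatial derivatives of the $X_i$ up to order two are therefore bounded, except for $\partial_\nu^2X_0$ and $\partial_\nu^2X_2$. The $X_i$ vanish outside $\Omega_\varepsilon$, and (a) follows.

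The term $\partial_\nu^2X_2$ is $O(\varepsilon/L)$ and is supported in $\xi\le2$, so it is bounded by $Ce$. Moreover,
$$
\lambda=\zeta^{\frac1{p-1}}\,\tilde s\,v_\xi/L,\qquad\text{where}\quad|\tilde s|^{p-2}\tilde s=\rho^{p-2}s.
$$
Here $|\tilde s|\le\rho$ and $|\tilde s-s|\le C\varepsilon$, as one sees by considering $|s|\le\varepsilon$ and $|s|>\varepsilon$. This gives the bound for $\lambda$.

For $d<C_0\varepsilon$ we have $\partial_\nu^2X_0=sv_\xi/L=\lambda+O(e)$. For $C_0\varepsilon\le d\le2C_0\varepsilon$, both $\partial_\nu^2X_0$ and $\lambda$ vanish if $p>2$. If $p<2$, then by (3.4) both are bounded there by
$$
C\frac\rho L\Big(\frac L\varepsilon\Big)^{\frac2{2-p}}=C\Big(\frac\tau{\varepsilon^2}\Big)^{\frac1{2-p}}\le C.
$$
This proves (b).

*Step 3: proof of* (c). Call a term *negligible* if it is bounded by $C\int_{\Omega_\varepsilon}|\nabla z|$. Since $z=0$ on $\partial\Omega$, we have the following criterion:
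$$
(r,z)\text{ is negligible if }r=0\text{ outside }\Omega_\varepsilon\text{ and the integrals of }|r|\text{ along normals are bounded.}\tag{4.4}
$$
For tangential $X$, integration by parts gives
$$
(\mathcal CX,z)=-(X\otimes\nu+\nu\otimes X,Dz)+2\int_\Omega X\cdot\nabla(z\cdot\nu)-2(RX,z).\tag{4.5}
$$
This is negligible if $X$ is bounded and vanishes outside $\Omega_\varepsilon$. Also $(\partial_t\nabla\phi,z)=0$.

By (4.1)–(4.3) and $L\varepsilon^2/\tau\le C$, we have $\partial_tX_i=F_i+O(1)$ on $\Omega_\varepsilon$ for $i=0,1,2$, where
$$
F_1=s_1L^2\,\partial_\theta V_1/\tau,\qquad F_2=-b_0L\,\xi\chi(\xi)\sigma/\tau.
$$
Apply (4.5) to $F_0$ and $F_2$. The first term for $F_0$ cancels $(S_p(\Lambda),Dz)$. Up to negligible terms, the expression to be estimated is thus
$$
(\mathcal CF_1-2RF_0,z)-2(RF_2,z)+2\int_\Omega(F_0+F_2)\cdot\nabla(z\cdot\nu)-(F_2\otimes\nu+\nu\otimes F_2,Dz).\tag{4.6}
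$$

Consider the first term. If $p>2$, the choice of $s_1$ gives $\partial_\nu F_1=2R|_{\partial\Omega}F_0$. Hence $\mathcal CF_1-2RF_0$ is $O(L^2/\tau)$ and is supported in $d\le CL$. Since $L^3\le C\tau$, (4.4) applies. If $p<2$, then $F_1=0$ and $|F_0|\le Cd^{1-p}$, so (4.4) applies again.

The second term is negligible because the integrals of $|F_2|$ along normals are at most $C\varepsilon L^2/\tau\le C$.

For the third term let $F$ be $F_0$ or $F_2$. In both cases $F=\zeta bL\psi(\xi,\theta)/\tau$, where $|\nabla_{\rm tan}^jb|\le C\rho^{1-j}$ for $j\le2$, and $\psi$ is $\sigma$ or $\xi\chi\sigma$. Let $\Pi$ vanish outside $\Omega_\varepsilon$ and satisfy $\partial_\nu\Pi=-\operatorname{div}F$. Then
$$
\int_\Omega F\cdot\nabla(z\cdot\nu)=\int_\Omega\partial_\nu\Pi\,(z\cdot\nu).\tag{4.7}
$$
In local coordinates $x'$ on $\partial\Omega$, the function $\Pi$ is a finite sum of terms $I$ and $\partial_{x'}I$ with
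$$
I=\frac{L^2}\tau\int_{d/L}^\infty b\cdot a(x',L\eta)\,\zeta(L\eta)\,\psi(\eta,\theta)\,d\eta.
$$
The smooth coefficients $a$ depend only on the geometry. We distinguish two cases.

- If $p<2$, then $|\psi|\le C\eta^{1-p}$. Hence $|\Pi|\le C\frac{L^2}\tau(\varepsilon/L)^{2-p}=C(\varepsilon/\rho)^{2-p}\le C$. Integration by parts shows that (4.7) is negligible.
- If $p>2$, then $\psi$ is Lipschitz in $\eta$ with bounded support, and $\zeta=1$ on that support. So $I$ can be differentiated twice in $x'$, and $|\nabla_{\rm tan}\Pi|\le CL^2/(\rho\tau)$, with support in $d\le CL$. Since $z$ is solenoidal, (4.7) equals $-(\nabla_{\rm tan}\Pi,z)$. This is negligible by (4.4) and the last bound in (4.2).

For the last term in (4.6) put $e'=\varepsilon|v_\xi|/L$. On the support of $F_2$ we have $e'\le Ce$. Moreover $\rho|v_\xi|/L$ is comparable there to $|\lambda|+e'$, because $\rho$ is comparable to $|\tilde s|+\varepsilon$. Since $r\mapsto(|\lambda|+r)^{p-2}r$ is increasing,
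$$
|F_2|\le C\varepsilon L|\sigma|/\tau=Ce'\big(\rho|v_\xi|/L\big)^{p-2}\le C(|\lambda|+e)^{p-2}e.
$$
This proves (c).

*Step 4: proof of* (d). If $p<2$, then $\Phi(e)\le e^p$ and $L\ge c\ell$. Hence
$$
\int_{\Omega_\varepsilon}\Phi(e)\le C(\varepsilon+\varepsilon^p\ell^{1-p})=C(\varepsilon+\varepsilon^{p+\frac3p-3})=o(1).
$$
If $p>2$, then $\Phi(e)\le C(|\lambda|^{p-2}e^2+e^p)$, and $\lambda$ is supported in $d\le CL$. Hence
$$
\int_{\Omega_\varepsilon}\Phi(e)\le C\varepsilon+C\sup L\Big(\frac\rho L\Big)^{p-2}\Big(\frac\varepsilon L\Big)^2\le C\varepsilon+C\sup\frac L\varepsilon\le C(\varepsilon+\varepsilon^{\frac3p-1}).\qquad∎
$$

### 4.2. Proof of Theorem 4.1

Let $W$ be the extension of $u+E(g)s$, and let $y\in Y(u+g(t/\tau)s)$. We use (2.3) with $Z=W+P$ and $z=y-Z$, and write
$$
\mathcal D(t)=\int_\Omega\Phi(|Dz|).
$$

*Step 1: coercivity.* Let $q=p$ if $p>2$, and $q=2/(3-p)$ if $p<2$. Then $\frac{2n}{n+2}<q\le p$, and
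$$
|Dz|^q\le C\big(\Phi(|Dz|)+1+|\lambda|\big).
$$
This is immediate unless $p<2$ and $|Dz|\le|\lambda|$. In that case it follows from Young's inequality, since $(2-p)q/(2-q)=1$. As $\int_\Omega|\lambda|\le C$, the inequalities of Korn and Hölder give
$$
|\nabla z|_q^q\le C(1+\mathcal D),\qquad\int_{\Omega_\varepsilon}|\nabla z|\le o(1)(1+\mathcal D).\tag{4.8}
$$

*Step 2: the viscous term.* We use the following standard inequalities [6], which hold uniformly in $\lambda$, for symmetric $M$, $r,r'\ge0$, and $\delta>0$:
$$
\begin{gathered}
(S_p(\Lambda+M)-S_p(\Lambda)):M\ge c\,\Phi(|M|),\qquad|S_p(\Lambda+M)-S_p(\Lambda)|\le C(|\lambda|+|M|)^{p-2}|M|,\\
\Phi(r+r')\le C\big(\Phi(r)+\Phi(r')\big),\qquad\big((|\lambda|+r)^{p-2}+(|\lambda|+r')^{p-2}\big)rr'\le\delta\Phi(r)+C_\delta\Phi(r').
\end{gathered}
$$
On $\Omega_\varepsilon$ we have $Dy=\Lambda+M$ with $|M-Dz|\le Ce$. Therefore
$$
(S_p(Dy)-S_p(\Lambda)):Dz\ge c\,\Phi(|Dz|)-C\Phi(e).
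$$
Replacing $S_p(Dy)$ by $S(Dy)$ causes an error of at most $C|Dz|$ if $p<2$. If $p>2$, the error is at most
$$
C(|\lambda|+e+|Dz|)^{p-2}e|Dz|\le\delta\Phi(|Dz|)+C_\delta\Phi(e),
$$
because $e\ge1$ on $\Omega_\varepsilon$. Combining these estimates with Lemma 4.2(c) and (4.8), we find
$$
(\partial_tP,z)+\int_{\Omega_\varepsilon}S(Dy):Dz\ge c\int_{\Omega_\varepsilon}\Phi(|Dz|)-C\int_{\Omega_\varepsilon}\Phi(e)-o(1)(1+\mathcal D).\tag{4.9}
$$
Outside $\Omega_\varepsilon$ we have $\lambda=0$ and $|DZ|\le C$, so that
$$
S(Dy):Dz\ge c|Dz|^p-C=c\,\Phi(|Dz|)-C.\tag{4.10}
$$

*Step 3: convection.* We claim that
$$
|(y\cdot\nabla P,z)|\le o(1)(1+|z|_2^2)(1+\mathcal D).\tag{4.11}
$$
Write $y=Z+z$. The term $(Z\cdot\nabla P,z)=-(Z\cdot\nabla z,P)$ is controlled by Lemma 4.2(a) and (4.8). For the other term, Lemma 4.2(b), (4.2), and $\varepsilon^2\le\ell$ imply, for each $\gamma\in(0,1]$,
$$
|\nabla P|\le C\min\{\ell d^{-2},\ \varepsilon^\gamma d^{-1-\gamma}\}+o(1).
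$$
If $p>2$, (4.11) follows from Hardy's inequality and (4.8).

Let $p<2$. Split $Dz$ into its parts on $\{|Dz|>|\lambda|\}$ and on the complement, and apply (2.4) to each part. Since $|\lambda|\le C/\ell$, this gives $z=z_1+z_2$, with zero boundary values and
$$
|\nabla z_1|_p^p\le C\mathcal D,\qquad|\nabla z_2|_2^2\le C\ell^{p-2}\mathcal D.
$$
Pointwise, $|z|^2\le4|z_2|^2+4|z|^{2-p}|z_1|^p$. By Hardy's inequality, $\ell\int_\Omega d^{-2}|z_2|^2\le C\ell^{p-1}\mathcal D$.

Now choose $\gamma=p-1-\frac n2(2-p)$, which is positive by (1.3). The inequalities of Hölder, Hardy, and Sobolev yield
$$
\int_\Omega\frac{|z|^{2-p}|z_1|^p}{d^{1+\gamma}}\le|z|_2^{2-p}\,\Big|\frac{z_1}d\Big|_p^{1+\gamma}\,|z_1|_{np/(n-p)}^{p-1-\gamma}\le C|z|_2^{2-p}\mathcal D.
$$
This proves (4.11).

*Step 4: a uniform bound.* Inserting (4.9) and (4.11) into (2.3), we obtain for a.e. $t$
$$
\begin{aligned}
\tfrac12|z(t)|_2^2&+\int_0^t\!\!\int_{\Omega\setminus\Omega_\varepsilon}S(Dy):Dz+c\int_0^t\!\!\int_{\Omega_\varepsilon}\Phi(|Dz|)\\
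&\le\tfrac12|y_0-Z(0)|_2^2+\int_0^t(f-\partial_tW-y\cdot\nabla W,z)\\
&\quad+C\int_0^T\!\!\int_{\Omega_\varepsilon}\Phi(e)+o(1)\int_0^t(1+|z|_2^2)(1+\mathcal D).
\end{aligned}\tag{4.12}
$$
By (4.10) and Lemma 4.2(d), it follows that
$$
1+|z(t)|_2^2+\int_0^t\mathcal D\le\mathcal E(t):=C+C\int_0^t|z|_2^2+o(1)\int_0^t(1+|z|_2^2)(1+\mathcal D).
$$
The function $\mathcal E$ is continuous and nondecreasing, $\mathcal E(0)=C$, and
$$
\mathcal E(t)\le C+C\int_0^t\mathcal E+o(1)\,\mathcal E(t)^2.
$$
As long as the last term is at most one, Gronwall's lemma bounds $\mathcal E$ by $(C+1)e^{CT}$. For small $\tau$, continuity shows that this bound holds on all of $[0,T]$.

*Step 5: passage to the limit.* Now let $\tau=\tau_k$. By Step 4 and (4.8), $z_k$ is bounded in $L^\infty(L^2(\Omega))\cap L^q(W_0^{1,q}(\Omega))$. Moreover, $\mathbf 1_{\Omega\setminus\Omega_\varepsilon}Dz_k$ is bounded in $L^p(Q)$. The fields $P$ are uniformly bounded and tend to zero in $C([0,T];L^2(\Omega))$, and $\nabla P\to0$ uniformly away from the wall.

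With Korn's inequality on interior subdomains, the hypotheses of Lemma 2.1 are satisfied. We obtain a limit $y$ which solves (2.2), with $y-W\in L^q(W_0^{1,q}(\Omega))$ and $D(y-W)\in L^p(Q)$. By (2.4), $y-W\in L^p(V_p)$.

If $p<3$, the last line of (4.12) tends to zero. Fatou's lemma, which applies by (4.10), then yields (2.3) for $y$. If $p=3$, then $y\otimes y\in L^{p'}(Q)$. Hence $y-W$ is an admissible test function in (2.2), and (2.3) holds with equality. In both cases $y\in Y(u+E(g)s)$. ∎

## 5. The optimal control problem

We can now prove the main result.

**Theorem 5.1.** *Assume (1.2)–(1.3), and let $u,w\in\mathcal U$. There are smooth functions $g_k:[0,T]\to[0,1]$ with $|\operatorname{supp}g_k|\to0$ such that the controls $u_k=(1-g_k)u+g_kw$ satisfy*
$$
\sup_{y\in Y(u_k)}\operatorname{dist}_{L^2(Q)}\big(y,Y(w)\big)\to0 .
$$
*Each $g_k$ is a rescaling in time of a periodic function which depends only on $p$ and $k$.*

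*Proof.* Let $s=w-u$, and take $\hat g_k$ from Theorem 3.4 with $\delta=1/k$, $k\ge2$. Then $c_k=E(\hat g_k)\to1$. By Theorem 4.1 there is $\tau_k\le T$ such that every state for $u+\hat g_k(t/\tau_k)s$ lies within $1/k$ of $Y(u+c_ks)$. By Proposition 2.2(a), the largest distance from an element of $Y(u+c_ks)$ to $Y(w)$ tends to zero. Set $g_k(t)=\hat g_k(t/\tau_k)$. Its support in $[0,T]$ has measure at most $2T/k$. ∎

Let $U_{ad}\subset\mathcal U$ be nonempty and satisfy
$$
gw\in U_{ad}\quad\text{for all }w\in U_{ad}\text{ and all smooth }g:[0,T]\to[0,1].\tag{5.1}
$$
This covers pointwise bounds $\varphi\le u\le\psi$ with $\varphi\le0\le\psi$, controls confined to a part of the wall, and finitely many actuators with time-dependent amplitudes. The smooth feasible pairs form the set
$$
\mathcal F_0=\{(y,u):u\in U_{ad},\ y\in Y(u)\}.
$$
Any interpretation of (1.1) for controls in $L^2(\Sigma)$ which extends the usual one amounts to a feasible set $\mathcal F$ with $\mathcal F_0\subset\mathcal F\subset L^2(Q)\times L^2(\Sigma)$. We call $\mathcal F$ *consistent* if $(y,0)\in\mathcal F$ implies $y\in Y(0)$. This only requires that a wall at rest impose the usual no-slip condition.

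**Theorem 5.2.** *Assume (1.2), (1.3), and (5.1).*

(a) *For every $w\in U_{ad}\setminus\{0\}$ there is $y_d\in Y(w)$ with the following property. For $G(y)=\frac12|y-y_d|^2_{L^2(Q)}$, every $\beta>0$, and every consistent $\mathcal F$, the infimum of $J$ over $\mathcal F$ is zero and is not attained. If $U_{ad}\ne\{0\}$, no consistent $\mathcal F$ is closed in $L^2(Q)\times L^2(\Sigma)$.*

(b) *Suppose that every $u\in U_{ad}$ has a unique state $y(u)$, as in Proposition 2.2(b). Let $G:L^2(Q)\to\mathbb R$ be continuous and bounded below. Let $\mathcal F\supset\mathcal F_0$ be such that all its states lie in the $L^2(Q)$ closure of $y(U_{ad})$. Then, for every $\beta>0$,*
$$
\inf_{\mathcal F}J=\inf_{w\in U_{ad}}G(y(w)),\tag{5.2}
$$
*and the controls of every minimizing sequence tend to zero in $L^2(\Sigma)$. If $\mathcal F$ is consistent, a minimizer exists if and only if $w=0$ attains the infimum on the right.*

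*Proof.* Apply Theorem 5.1 with $u=0$. The controls $u_k=g_kw$ belong to $U_{ad}$ and tend to zero in $L^2(\Sigma)$. Choose $y_k\in Y(u_k)$. Since $Y(w)$ is compact, a subsequence converges to some $y_d\in Y(w)$. Thus $(y_d,0)$ lies in the closure of $\mathcal F_0$.

If $w\ne0$, then $y_d$ has nonzero trace, so $y_d\notin Y(0)$. Hence $(y_d,0)$ belongs to no consistent $\mathcal F$. In (a) this pair is the only zero of $J$, and both assertions follow.

In (b) the same sequence gives $\inf_{\mathcal F}J\le G(y(w))$ for every $w\in U_{ad}$. Conversely, continuity of $G$ implies
$$
J(y,u)\ge\inf_{w\in U_{ad}}G(y(w))+\tfrac\beta2|u|_{L^2(\Sigma)}^2\qquad\text{on }\mathcal F.
$$
This proves (5.2) and the assertion on minimizing sequences. It also shows that a minimizer must have $u=0$, which gives the last assertion. ∎

*Remark* 5.1. The controls $g_kw$ tend to zero in $L^r(0,T;C^j(\partial\Omega))$ for all finite $r$ and $j$. Therefore the nonexistence result and (5.2) persist if the cost is taken in $L^2(0,T;H^{1/2}(\partial\Omega))$ or $L^2(0,T;H^1(\partial\Omega))$. Additional regularization in space alone does not restore well-posedness.

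## 6. Examples

### 6.1. Example 1: The Smagorinsky model with one actuator

Let $n\in\{2,3\}$ and $S(M)=\mu M+\kappa|M|M$, with arbitrary $\mu,\kappa>0$. Then (1.2) holds with $p=3$, and states are unique by Proposition 2.2(b). Fix a smooth tangential field $b\ne0$ on $\partial\Omega$, and let
$$
U_{ad}=\{a(t)b(x):a\in C^\infty([0,T]),\ 0\le a\le1\}.
$$
Take as target the flow $y(b)$ produced by running the actuator permanently at full speed. By Theorem 5.2 the infimum in (1.1) is zero for every $\beta>0$, and no consistent formulation has an optimal control. This holds however small the eddy viscosity coefficient $\kappa$ is.

### 6.2. Example 2: Plane shear flow

For $S=S_p$ with $\kappa_0=1$, a solution $v$ of (3.1) defines the unforced flow $y=(v(x_n,t),0,\dots,0)$ in a half-space. In this geometry (1.3) is not needed. We obtain a counterpart of Wolff's theorem for the parabolic $p$-Laplace equation in one space variable.

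**Corollary 6.1.** *Let $1<p<\infty$, $p\ne2$. There is a continuous weak solution $v:(0,\infty)\times\mathbb T\to[0,1]$ of (3.1) such that $\lim_{\xi\to\infty}v\ge\frac12$, while*
$$
\lim_{(\xi,\theta)\to(0,\theta_0)}v(\xi,\theta)=0\qquad\text{for a.e. }\theta_0\in\mathbb T.
$$

*Proof.* The proof of Theorem 3.4 provides smooth functions $a_j:\mathbb T\to(0,1)$ with $\langle a_j\rangle<2^{-j}$ and with $E(a_j)$ as close to $1$ as we wish. Put $g_0=1$ and
$$
g_{j+1}=g_j\,a_j(N_j\cdot)=E(a_j)g_j+g_j\big(a_j(N_j\cdot)-E(a_j)\big).
$$
By Lemma 3.3 and (3.5), we can choose $a_j$ and $N_j$ successively so that $E(g_j)>\frac12$ for all $j$. The $g_j$ decrease to zero a.e., and their cell solutions $v^j$ decrease to a function $v$.

The bound $|v^j_\xi|\le1/\xi$ and the equation make the $v^j$ locally equicontinuous in $\xi>0$, so the convergence is locally uniform. Test the difference of two of the equations with a cutoff function times $v^i-v^j$. Strict monotonicity shows that $v^j_\xi$ converges locally in measure. Hence $v$ solves (3.1), and (3.3) gives its limit at infinity.

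Finally, $0\le v\le v^j$ implies $\limsup_{(\xi,\theta)\to(0,\theta_0)}v\le g_j(\theta_0)$ for every $j$. The right-hand side tends to zero for a.e. $\theta_0$. ∎

## References

[1] M. Akman, J. Lewis, and A. Vogel, *On a theorem of Wolff revisited*, arXiv:2002.04677, 2020.

[2] M. Akman, J. Lewis, and A. Vogel, *Failure of Fatou type theorems for solutions to PDE of p-Laplace type in domains with flat boundaries*, arXiv:2109.04952, 2021.

[3] X. Bai, S. Li, and X. Su, *On well-posedness theory of very weak solutions to Navier–Stokes equations on irregular domains with nonhomogeneous Dirichlet boundary data*, arXiv:2607.23234, 2026.

[4] H. A. Barnes, P. Townsend, and K. Walters, *On pulsatile flow of non-Newtonian liquids*, Rheol. Acta, 10 (1971), pp. 517–527.

[5] D. Breit, L. Diening, and S. Schwarzacher, *Solenoidal Lipschitz truncation for parabolic PDEs*, Math. Models Methods Appl. Sci., 23 (2013), pp. 2671–2700.

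[6] L. Diening and F. Ettwein, *Fractional estimates for non-differentiable elliptic systems with general growth*, Forum Math., 20 (2008), pp. 523–556.

[7] L. Diening, M. Růžička, and J. Wolf, *Existence of weak solutions for unsteady motions of generalized Newtonian fluids*, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5), 9 (2010), pp. 1–46.

[8] W. M. Feldman and Y. P. Zhang, *Continuity properties for divergence form boundary data homogenization problems*, Anal. PDE, 12 (2019), pp. 1963–2002.

[9] A. V. Fursikov, M. D. Gunzburger, and L. S. Hou, *Boundary value problems and optimal boundary control for the Navier–Stokes system: The two-dimensional case*, SIAM J. Control Optim., 36 (1998), pp. 852–894.

[10] T. Kato, *Remarks on zero viscosity limit for nonstationary Navier–Stokes flows with boundary*, in Seminar on Nonlinear Partial Differential Equations, Springer, New York, 1984, pp. 85–98.

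[11] K. Kunisch and B. Vexler, *Constrained Dirichlet boundary control in $L^2$ for a class of evolution equations*, SIAM J. Control Optim., 46 (2007), pp. 1726–1753.

[12] O. A. Ladyženskaja, V. A. Solonnikov, and N. N. Ural'ceva, *Linear and Quasilinear Equations of Parabolic Type*, AMS, Providence, RI, 1968.

[13] J. L. Lewis, *Note on a theorem of Wolff*, in Holomorphic Functions and Moduli I, Springer, New York, 1988, pp. 93–100.

[14] J.-L. Lions, *Quelques méthodes de résolution des problèmes aux limites non linéaires*, Dunod, Paris, 1969.

[15] J. G. Llorente, J. J. Manfredi, and J.-M. Wu, *p-harmonic measure is not additive on null sets*, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5), 4 (2005), pp. 357–373.

[16] J. R. Philip, *Periodic nonlinear diffusion: An integral relation and its physical consequences*, Austral. J. Phys., 26 (1973), pp. 513–519.

[17] D. Pritchard, C. R. McArdle, and S. K. Wilson, *The Stokes boundary layer for a power-law fluid*, J. Non-Newtonian Fluid Mech., 166 (2011), pp. 745–753.

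[18] J.-P. Raymond, *Stokes and Navier–Stokes equations with nonhomogeneous boundary conditions*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 24 (2007), pp. 921–951.

[19] D. Wachsmuth and T. Roubíček, *Optimal control of planar flow of incompressible non-Newtonian fluids*, Z. Anal. Anwend., 29 (2010), pp. 351–376.

[20] J. Wolf, *Existence of weak solutions to the equations of non-stationary motion of non-Newtonian fluids with shear rate dependent viscosity*, J. Math. Fluid Mech., 9 (2007), pp. 104–138.

[21] T. H. Wolff, *Gap series constructions for the p-Laplacian*, J. Anal. Math., 102 (2007), pp. 371–394.
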